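# Nonparametric Latent Factor Prediction Has the Minimax Exponent of Denoising on Every Bounded Convex Signal Class

Claude

*Autonomous unpublished manuscript*

## Summary

We study how accurately a bounded outcome can be predicted from a massive number of noisy features driven by a latent variable. The link function and the dimension and distribution of the latent variable are arbitrary. The noise-free signal is only required to lie in a given bounded convex set $K$. Given the signal, the features are either Gaussian with identity covariance, or independent with densities bounded above and below relative to known reference laws. We prove that the minimax excess prediction risk has the same polynomial exponent as the minimax risk for estimating one fixed signal in $K$. For Gaussian noise and signals of smoothness $\gamma$, the rate is exactly $n^{-2\gamma/(2\gamma+1)}$, with no logarithmic factor, and it is attained in polynomial time. If the $p$ features come in an unknown order and $n\le p\le e^n$, the exact rate is $(\log p/n)^{2\gamma/(2\gamma+1)}$. We also close the gap between the exponents of Delaigle and Meister for the density of contaminated functional data. The main tool is a dimension-free entropy bound for tensor powers of convex sets.

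**Keywords:** Gaussian mixture; latent factor model; metric entropy; minimax rate; prediction; screening

## 1. Introduction

Suppose that $n$ independent copies of a feature vector $\mathbf x=(x_1,\dots,x_p)$ and an outcome $y$ are observed, with $p\gg n$. In imaging and genetics, many features are individually weak and mutually correlated, yet jointly informative. Yang, Zhu and Ibrahim (2018) describe such data by the single index latent factor model (SILFM), which after screening takes the form

$$y=f(\mathbf z)+\varepsilon,\qquad \mathbf x=G(\mathbf z)+\mathbf e. \tag{1}$$

They screen the features, aggregate them into a few key features, and fit a kernel regression. The exponent in their risk bound depends on smoothness assumptions and deteriorates as the number of key features grows. Later theory for nonparametric factor regression also relies on few factors and a structured link (Fan and Gu, 2024). This leaves a basic question open: how much accuracy is lost by not knowing $f$, $G$ and the law of $\mathbf z$?

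The functional data literature suggests a severe loss. With an infinite-dimensional covariate observed without noise and a link of finite smoothness, minimax rates are slower than every power of $n$ (Mas, 2012). Polynomial rates are known under exponential-type decay of the covariance. Jirak et al. (2025) obtain them for infinitely differentiable links. Delaigle and Meister (2021), whose work is closest to ours, obtain them for the density of curves contaminated by a Wiener process, but their upper and lower exponents differ.

With Gaussian errors, $\mathbf x$ follows a Gaussian mixture. Rates for such mixtures are known in fixed dimension, up to logarithms (Kim and Guntuboyina, 2022), and for finitely many components (Doss et al., 2023). Jia et al. (2023) express the rate for compactly supported mixing laws through a local entropy, which remains to be evaluated. To our knowledge, the optimal rate was unknown even for signals in a Sobolev ball.

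We show that, for bounded signals and outcomes and a known noise law, nothing is lost in the exponent. The benchmark is *denoising*: the problem in which all subjects share one unknown signal, to be estimated from $n$ noisy copies. Our contributions are as follows.

- For every bounded convex signal class, prediction and denoising have the same minimax exponent. The link need not be continuous, and $\mathbf z$ may be infinite-dimensional. This holds for Gaussian white noise and for conditionally independent features with bounded density ratios.
- For Gaussian noise and the usual smoothness classes, the two risks agree up to a constant. A polynomial-time procedure attains this rate.
- For the same classes with an unknown feature order, we find the exact rate. A marginal screening procedure attains its exponent with no minimum signal condition.
- We prove that the lower exponent of Delaigle and Meister (2021) is the correct one in their problem.

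Section 2 gives the model and the procedures, and Section 3 states the theorems. Section 4 discusses their limits. Complete proofs are in the Supplementary Material.

## 2. A Nonparametric Latent Factor Model

### 2.1 Model Setup

Call $m=G(\mathbf z)$ the *signal*. It takes values in a separable Hilbert space $\mathcal H$. Since $f$, $G$ and $\mathbf z$ are unspecified, the unknown parameter is the joint law of $(m,y)$.

**Condition 1.** We have $|y|\le1$. Given $(m,y)$, the vector $\mathbf x$ has a law $P_m$ of one of the following two types.

**Condition 2G (Gaussian noise).** $\mathcal H=\mathbb R^p$, or $\mathcal H=\ell^2$ when $p=\infty$, and $P_m=N(m,I)$.

**Condition 2B (bounded density ratios).** Here $p<\infty$, and $Q_1,\dots,Q_p$ are known laws. The space $\mathcal H$ is the direct sum of the mean-zero subspaces of $L^2(Q_j)$. Under $P_m$ the features are independent, and $x_j$ has $Q_j$-density $1+m_j$. All signals considered satisfy $b\le 1+m_j\le 1/b$ for a fixed $b\in(0,1)$.

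Condition 2B covers discrete features such as genotypes. It also lets a feature depend on $\mathbf z$ through its shape rather than its mean.

The Bayes predictor is $r(\mathbf x)=E(y\mid\mathbf x)$. For $K\subset\mathcal H$, define

$$\mathcal R_n(K)=\inf_{\hat r}\ \sup\ E\{\hat r(\mathbf x)-r(\mathbf x)\}^2,\qquad \mathcal D_n(K)=\inf_{\hat\mu}\ \sup_{\mu\in K}E\|\hat\mu-\mu\|^2. \tag{2}$$

In $\mathcal R_n$, the supremum runs over all laws of $(m,y)$ on $K\times[-1,1]$, and $\mathbf x$ belongs to a new subject. Thus $\mathcal R_n$ is the minimax excess prediction error. In $\mathcal D_n$, the estimator $\hat\mu$ uses $n$ independent draws from $P_\mu$.

Our main example under Condition 2G is

$$K_\gamma(R)=\Big\{m:\ \sum_{j\ge J}m_j^2\le R^2J^{-2\gamma}\ \text{ for all }J\ge1\Big\},\qquad \gamma,R>0. \tag{3}$$

In a wavelet basis, a Sobolev or Hölder ball of smoothness $\beta$ on a $D$-dimensional cube lies in such a set with $\gamma=\beta/D$.

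### 2.2 Estimation Procedure

Let $Q=P_0$ and $L_m=dP_m/dQ$. For $v\in\{1,y\}$, put

$$g_v(\cdot)=E\{vL_m(\cdot)\},\qquad M_k^v=E(v\,m^{\otimes k}).$$

Then $g_1$ is the $Q$-density of $\mathbf x$, and $r=g_y/g_1$.

The procedures are for Condition 2G. Let $\mathrm{He}_k(\mathbf x)$ be the Hermite tensor of order $k$. Its entry $(j_1,\dots,j_k)$ is $\prod_j\mathrm{He}_{\alpha_j}(x_j)$, where $\alpha_j$ counts the occurrences of $j$. Then

$$g_v=\sum_{k\ge0}\langle M_k^v,\mathrm{He}_k\rangle/k!,\qquad M_k^v=E\{v\,\mathrm{He}_k(\mathbf x)\}.$$

Both procedures estimate $M_0^v$ by a sample mean and set every entry that is not estimated to zero.

**Procedure A** is for signals in $K_\gamma(R)$, with $\gamma$ and $R$ known.

- *Stage (I), selecting.* Level $i\ge0$ consists of the features $2^i\le j<2^{i+1}$. A vector of levels $(i_1,\dots,i_k)$ defines a block of $M_k^v$ with $N=2^{i_1+\dots+i_k}$ entries, padded with zeros if $p$ is finite. Keep the blocks with $k\le\lceil\log n\rceil$ and $N\le n$.
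- *Stage (II), aggregating.* On each kept block, compute the sample mean of $v\,\mathrm{He}_k(\mathbf x)$. Sort the $k$ modes by decreasing level and assign them alternately to columns and rows. Project the resulting matrix, in Frobenius norm, onto the nuclear norm ball of radius $R^kN^{-\gamma}$. The projected blocks form $\hat M_k^v$.
- *Stage (III), nonlinear fitting.* Put $\hat g_v=\sum_k\langle\hat M_k^v,\mathrm{He}_k\rangle/k!$. Where $\hat g_1>0$, let $\hat r$ be $\hat g_y/\hat g_1$ clipped to $[-1,1]$. Elsewhere let $\hat r=0$.

**Procedure B** is for features in an unknown order. It uses $R$ but not $\gamma$. Put $\delta=\log p/n$ and $\sigma_k^2=4e^{R^2/4}7^kk!$, and let $C_1,C_2$ be sufficiently large constants depending on $R$.

- *Stage (I), screening.* On half of the sample, let $\hat s_j$ be the mean of $x_j^2-1$. Keep $S=\{j:\hat s_j\ge2C_1\sqrt\delta\}$.
- *Stage (II), aggregating.* For $k\le\lceil\log(1/\delta)\rceil$, consider the entries of $M_k^v$ with at most one index outside $S$. Estimate each from the other half by the median of $\lceil 8(2k+1)\log p\rceil$ group means. Set an estimate to zero if its absolute value is at most $2t_k$, where $t_k=C_2\sigma_k\sqrt{k\delta}$.
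- *Stage (III).* Proceed as in Procedure A.

If $|S|>n$, or if there are too few observations to form the groups, Procedure B returns $\hat r=0$.

Hermite series are also used by Delaigle and Meister (2021). Balanced unfolding is borrowed from tensor recovery (Mu et al., 2014). Variance screening followed by a second pass is borrowed from sparse principal component analysis (Birnbaum et al., 2013).

## 3. Asymptotic Analysis

No constant in this section depends on $p$. We begin with general signal classes.

**Theorem 3.1.** *Assume Condition 1 and either Condition 2G or 2B. Let $K$ be a nonempty closed convex set with $\sup_{m\in K}\|m\|\le R$. Under Condition 2B, the constants below may also depend on $b$.*

*(a) For all $n$, $\mathcal R_n(K)\ge c(R)\,\mathcal D_n(K)$, where $c(R)>0$.*

*(b) Suppose that $\mathcal D_n(K)\le Bn^{-\theta}$ for all $n\ge1$, where $0<\theta<1$. Then for every $\theta'\in(0,\theta)$ and all $n$,*

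$$\mathcal R_n(K)\le C(R,B,\theta,\theta')\,n^{-\theta'}.$$

*The same bound holds for estimating the law of $\mathbf x$ in Kullback–Leibler loss.*

*(c) Suppose in addition to (b) that Condition 2G holds and $K=-K$. Then the prediction bound holds over all laws satisfying $P(m\notin tK)\le2e^{-t^2}$ for every $t\ge1$.*

*In particular, if $K$ has more than one point, then*

$$\liminf_{n\to\infty}\frac{-\log\mathcal R_n(K)}{\log n}=\liminf_{n\to\infty}\frac{-\log\mathcal D_n(K)}{\log n}. \tag{4}$$

Theorem 3.1 turns denoising rates into prediction rates. Bounded monotone curves in white noise give the exponent $2/3$. Images of smoothness $\beta$ on a $D$-dimensional cube give $2\beta/(2\beta+D)$. Neither the latent dimension nor the smoothness of the link appears. By Fernique's theorem, part (c) covers Gaussian signals with almost surely finite $K$-norm, after rescaling $K$.

The proof rests on a geometric result. Let $H(T,\epsilon)$ be the logarithm of the least number of closed balls of radius $\epsilon$ that cover $T$, and put

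$$a_s(T)=\sup_{\epsilon>0}\ \epsilon\,H(T,\epsilon)^{1/s}.$$

Let $K^{(k)}$ be the closed convex hull of $\{m_1\otimes\dots\otimes m_k:m_l\in K\}$, with the Hilbert–Schmidt norm.

**Theorem 3.2.** *For $0<s<s'$ there is $C=C(s,s')$ such that every symmetric compact convex $K\subset\mathcal H$ satisfies*

$$a_{s'}(K^{(k)})\le\{C\,a_s(K)\}^k\qquad\text{for all }k\ge1.$$

The important case is $s<2$. The convex hull of a general set of entropy $\epsilon^{-s}$ can then have entropy $\epsilon^{-2}$, up to logarithms (Carl et al., 1999). Generic arguments therefore stop at the exponent $1/2$. Theorem 3.2 shows that this inflation does not occur for tensor powers of a convex set.

For the classes (3), the loss from $\theta$ to $\theta'$ can be removed.

**Theorem 3.3.** *Assume Conditions 1 and 2G, let $\theta=2\gamma/(2\gamma+1)$, and let $n^{1/(2\gamma+1)}\le p\le\infty$. There are positive constants $c,C$, depending only on $\gamma$ and $R$, such that*

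$$c\,n^{-\theta}\le\mathcal R_n\{K_\gamma(R)\}\le C\,n^{-\theta}.$$

*Procedure A attains the upper bound in time polynomial in $n$.*

Next we allow the informative features to be hidden among the others.

**Theorem 3.4.** *Assume Conditions 1 and 2G, let $\theta=2\gamma/(2\gamma+1)$, and let $3\le n\le p\le e^n$. Consider all laws for which some fixed, unknown permutation of the coordinates puts $m$ in $K_\gamma(R)$ almost surely.*

*(a) The minimax excess prediction risk is of exact order $(\log p/n)^\theta$, with constants depending only on $\gamma$ and $R$.*

*(b) For every $\theta'\in(0,\theta)$, Procedure B has excess risk at most $C(\gamma,R,\theta')(\log p/n)^{\theta'}$. Its running time is $p\,n^{O(\log n)}$.*

Part (b) identifies what marginal screening can safely do. Features that fail the screen may still matter, and Procedure B retains their first-order effects. Terms of order two or more in those features are negligible at the minimax rate.

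Finally, we consider the class of Delaigle and Meister (2021), written in basis coordinates and scaled to unit noise.

**Theorem 3.5.** *Assume Condition 2G with $p=\infty$, and fix $\alpha\in(0,1)$ and $R,A_1,A_2>0$. Consider all laws with $\|m\|\le R$ almost surely and*

$$\sum_{j,j'>J}\{E(m_jm_{j'})\}^2\le A_1\exp(-A_2J^\alpha)\qquad\text{for all }J\ge1.$$

*There is an estimator with $E\int(\hat g_1-g_1)^2dQ\le n^{-1/(2-\alpha)+o(1)}$, uniformly over this class.*

Theorem 4.2 of Delaigle and Meister gives the upper bound $n^{-\alpha+o(1)}$. Their Theorem 4.3 gives a lower bound with exponent $-\alpha+(\alpha-1)^2/(\alpha-2)=-1/(2-\alpha)$. Under the hypotheses of that theorem, the minimax exponent is therefore $1/(2-\alpha)$.

## 4. Discussion

With bounded signals and a known noise law, the exponent for prediction in (1) is determined by the convex signal class alone. Noise in the features smooths the Bayes predictor enough to replace assumptions on the link and the latent dimension.

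There are four limits to this conclusion. First, the target is the Bayes predictor from the noisy features, and we do not recover $f$ or $\mathbf z$. Second, the constants grow rapidly with $R$, so the results do not cover pervasive factors whose strength grows with $p$. Third, the estimators in Theorems 3.1, 3.4(a) and 3.5 are not computationally efficient, and Procedure B is quasi-polynomial in $n$. Fourth, for general $K$ we compare exponents, and we do not claim that the two risks agree up to a constant.

## Supplementary Material

Constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $n$, $p$ or $k$.

### S1. From Moment Tensors to Risk

Bounding divergences by moment tensors is a known device; see Bandeira et al. (2020), Doss et al. (2023) and, beyond Gaussian noise, Balanov et al. (2026). We need the following version.

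Let $\kappa=3$ under Condition 2G and $\kappa=2/b$ under Condition 2B. Let $\mathbb F$ be the Hilbert space of tensor sequences $T=(T_k)_{k\ge0}$ with

$$\|T\|_{\mathbb F}^2=\sum_k\kappa^k\|T_k\|^2/k!.$$

**Lemma S1.** *Let $g$ be a mixture of densities $L_m$ with $\|m\|\le R$. Let $F=\int L_m\,d\nu$ and $T_k=\int m^{\otimes k}d\nu$, for a finite signed measure $\nu$ with bounded support. Then*

$$\int F^2/g\;dQ\le e^{\kappa R^2}\|T\|_{\mathbb F}^2.$$

*Under Condition 2G, the same holds for any $T\in\mathbb F$ and $F=\sum_k\langle T_k,\mathrm{He}_k\rangle/k!$.*

*Proof.* By convexity of $t\mapsto1/t$, it suffices to treat $g=L_m$.

Under Condition 2G, the degree-$k$ part of $F$ has squared $L^2(Q)$ norm at most $\|T_k\|^2/k!$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\|F\|_{L^4(Q)}^2\le\|T\|_{\mathbb F}^2$. Since $\|1/L_m\|_{L^2(Q)}=e^{3\|m\|^2/2}$, the Cauchy–Schwarz inequality proves the claim.

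Under Condition 2B, let $a$ be a constant and let $u\in L^2(Q_j)$ have mean zero. Then

$$\int\frac{(a+u)^2}{1+m_j}dQ_j=a^2+\int\frac{(u-am_j)^2}{1+m_j}dQ_j\le(1+\kappa\|m_j\|^2)a^2+\kappa\|u\|^2.$$

Inequalities between positive semidefinite forms are preserved by tensor products. Hence

$$\int F^2/L_m\,dQ\le e^{\kappa R^2}\sum_{A\subset\{1,\dots,p\}}\kappa^{|A|}\|F_A\|^2,\qquad F_A=\int\prod_{j\in A}m'_j\,d\nu(m').$$

Each $F_A$ with $|A|=k$ occurs in $k!$ mutually orthogonal blocks of $T_k$. Thus $\sum_{|A|=k}\|F_A\|^2\le\|T_k\|^2/k!$. ∎

The predictor of Stage (III) satisfies

$$g_1|\hat r-r|\le4(|\hat g_y-g_y|+|\hat g_1-g_1|).$$

If $\hat g_1\ge g_1/2$, this follows from $\hat g_y-r\hat g_1=(\hat g_y-g_y)-r(\hat g_1-g_1)$. Otherwise it follows from $|\hat r-r|\le2$. Lemma S1 therefore gives

$$\int(\hat r-r)^2g_1\,dQ\le32e^{3R^2}\sum_{v\in\{1,y\}}\|\hat M^v-M^v\|_{\mathbb F}^2. \tag{5}$$

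For general classes, replace $y$ by a randomized label $\tilde y\in\{-1,1\}$ with conditional mean $y/2$. Let $\tilde P$ be the law of $(\mathbf x,\tilde y)$.

We use the following result of Yang and Barron (1999). For a finite family $\mathcal N$ of laws, the averaged Bayes predictive law $\hat P$ under the uniform prior is a convex combination of members of $\mathcal N$, and

$$E\,\mathrm{KL}(\tilde P\,\|\,\hat P)\le\min_{P'\in\mathcal N}\mathrm{KL}(\tilde P\,\|\,P')+n^{-1}\log|\mathcal N|. \tag{6}$$

By the chain rule and Pinsker's inequality, $\hat r=2E_{\hat P}(\tilde y\mid\mathbf x)$ has excess risk at most eight times the right side. The right side also bounds the Kullback–Leibler risk for the law of $\mathbf x$.

**Lemma S2.** *Consider a class of laws with $\|m\|\le R$. Suppose that all its sequences $M^1$ and $M^y$ lie in $\mathcal M\subset\mathbb F$. Then there is a subfamily $\mathcal N$ with $\log|\mathcal N|\le2H(\mathcal M,\epsilon)$ for which the minimum in (6) is at most $Ce^{\kappa R^2}\epsilon^2$ throughout the class. Here $C$ is absolute.*

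*Proof.* For each ordered pair of covering balls, choose a law whose pair $(M^1,M^y)$ lies in them, if there is one. The density of $\tilde P$ at $\tilde y=\pm1$ is $g_1/2\pm g_y/4\ge g_1/4$. Now use $\mathrm{KL}\le\chi^2$ and Lemma S1. ∎

### S2. Proof of Theorem 3.2

Let $\xi$ be a standard Gaussian vector. Write $w(T)=E\sup_{t\in T}\langle t,\xi\rangle$ and $\mathrm{rad}(T)=\sup_{t\in T}\|t\|$. We use four classical facts (Pisier, 1989; Vershynin, 2018).

- Sudakov: $H(T,\epsilon)\le Cw(T)^2/\epsilon^2$.
- Dudley: $w(T)\le C\int_0^\infty H(T,u)^{1/2}du$.
- Sudakov–Fernique: a centered Gaussian process with smaller increments has a smaller expected supremum. In particular, $w(AT)\le\|A\|_{\rm op}w(T)$.
- Urysohn: $\mathrm{vol}(T)/\mathrm{vol}(\mathbb B)\le\{w(T)/w(\mathbb B)\}^D$ for the unit ball $\mathbb B$ of $\mathbb R^D$.

A nonzero entropy is at least $\log2$. For symmetric $T$ and $s'>s$, it follows that

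$$\mathrm{rad}(T)\le C_s\,a_s(T),\qquad a_{s'}(T)\le C_s\,a_s(T). \tag{7}$$

For finitely or countably many symmetric sets,

$$a_s\Big(\sum_iT_i\Big)^q\le\sum_ia_s(T_i)^q,\qquad q=\frac s{1+s}. \tag{8}$$

To see this, cover $T_i$ at radius $\epsilon\,a_s(T_i)^q/\sum_la_s(T_l)^q$ and add the entropies. When one ball suffices, center it at zero.

**Lemma S3.** *If $T$ is symmetric and compact, lies in a subspace of dimension $D$, and $0<s\le2$, then $a_s(T)\le C_s\,w(T)D^{1/s-1/2}$.*

*Proof.* Put $t=w(T)/(\epsilon\sqrt D)$. Sudakov's inequality gives $H(T,\epsilon)\le CDt^2$. The volume bound for packings, with Urysohn's inequality applied to $T+\epsilon\mathbb B/2$, gives $H(T,\epsilon)\le D\log(1+Ct)$. The smaller of the two is at most $C_sDt^s$. ∎

The next lemma is a result of the type proved by Milman and Pisier (1987). We give a direct proof, whose first step is Pisier's argument for $K$-convexity.

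**Lemma S4.** *Let $K\subset\mathbb R^d$ be symmetric, compact and convex, with $a_s(K)\le1$ and $s<2$. For each integer $N\ge1$ there is a subspace $E_N$ of dimension at most $2N$ such that*

$$w(\mathrm{Proj}_{E_N^\perp}K)\le C_s\log(2N)\,N^{1/2-1/s}.$$

*Proof. Step 1.* Let $X:\mathbb R^d\to K$ be measurable, and put $\Lambda=E\{X(\xi)\xi^T\}$. We show that the singular values of $\Lambda$ satisfy

$$\lambda_N\le C\log(2N)\,N^{-1/2-1/s}. \tag{9}$$

Let $X=\sum_kX_k$ be the Hermite expansion, so that $X_1(\xi)=\Lambda\xi$. For $|\rho|\le1/2$ and an independent copy $\xi'$, convexity gives

$$U_\rho X(\xi):=E_{\xi'}X\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)=\sum_k\rho^kX_k(\xi)\in K.$$

Bernstein's inequality states that $|\phi'(0)|\le2\ell\max_{|\rho|\le1/2}|\phi(\rho)|$ for polynomials $\phi$ of degree at most $\ell$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, with $\int\rho^kd\nu=1\{k=1\}$ for $0\le k\le\ell$. Then $Y=\int U_\rho X\,d\nu(\rho)$ lies in $2\ell K$, and

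$$E\|Y-\Lambda\xi\|^2=\sum_{k>\ell}\Big(\int\rho^kd\nu\Big)^2E\|X_k\|^2\le(2\ell\,2^{-\ell})^2\,\mathrm{rad}(K)^2.$$

Take $\ell=\lceil s^{-1}\log_2(2N)\rceil$. The set $K$ is covered by at most $e^N$ balls of radius $N^{-1/s}$. By Markov's inequality, with probability at least $1/2$ the vector $\Lambda\xi$ lies in a fixed union of at most $e^N$ balls of radius $u=C\ell N^{-1/s}$.

Suppose that $\lambda_N>0$, and project onto the leading $N$ left singular vectors. The projection of $\Lambda\xi$ has density at most $(2\pi)^{-N/2}\lambda_N^{-N}$. Each ball thus has probability at most $\{Cu/(\lambda_N\sqrt N)\}^N$. Hence $1/2\le\{Ceu/(\lambda_N\sqrt N)\}^N$, which proves (9).

*Step 2.* Since $s<2$, (9) gives

$$\sum_{j>N}\lambda_j\le W:=C\log(2N)N^{1/2-1/s}.$$

Let $\mathcal C=\{\Pi:0\preceq\Pi\preceq I,\ \mathrm{tr}\,\Pi\le N\}$. For each $\Lambda$, the projection $\Pi\in\mathcal C$ onto its leading $\min(N,d)$ left singular vectors satisfies $\mathrm{tr}\{(I-\Pi)\Lambda\}\le W$.

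The possible matrices $\Lambda$ form a convex set, and $\mathcal C$ is convex and compact. By the minimax theorem, a single $\Pi\in\mathcal C$ satisfies this bound for all $\Lambda$. Therefore

$$w\{(I-\Pi)K\}=\sup_XE\langle(I-\Pi)X(\xi),\xi\rangle\le W.$$

Let $E_N$ be spanned by the eigenvectors of $\Pi$ with eigenvalue above $1/2$. Its dimension is at most $2N$. Also $\mathrm{Proj}_{E_N^\perp}=A(I-\Pi)$ for some $A$ with $\|A\|_{\rm op}\le2$. The required width is thus at most $2W$. ∎

We also need the width of a product. Let $T_1,\dots,T_k$ have radii $r_1,\dots,r_k$. Telescoping gives

$$\Big\|\bigotimes_lu_l-\bigotimes_lu_l'\Big\|^2\le k\sum_l\|u_l-u_l'\|^2\prod_{t\ne l}r_t^2.$$

By the Sudakov–Fernique inequality,

$$w\big(\mathrm{conv}\{\textstyle\bigotimes_lu_l:u_l\in T_l\}\big)\le\sqrt k\,\displaystyle\sum_lw(T_l)\prod_{t\ne l}r_t. \tag{10}$$

*Proof of Theorem 3.2.* By homogeneity, assume $a_s(K)=1$. Finite-rank coordinate projections converge uniformly on $K$ and do not increase entropy. It therefore suffices to prove a bound in $\mathbb R^d$ that does not depend on $d$.

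*Case $s<2$.* By (7), we may assume $s'<2$. Take $E_N$ from Lemma S4, with $E_N=\mathbb R^d$ for $N\ge d$. Put

$$F_i=E_1+E_2+E_4+\dots+E_{2^i},\qquad V_0=F_0,\qquad V_i=F_i\ominus F_{i-1}.$$

The spaces $V_i$ decompose $\mathbb R^d$ orthogonally, and $\dim V_i\le2^{i+2}$. Let $K_i$ be the projection of $K$ onto $V_i$. For $i\ge1$ we have $V_i\perp E_{2^{i-1}}$. Lemma S4, together with (7) for $i=0$, gives

$$w(K_i)\le C(i+1)2^{i(1/2-1/s)}.$$

By symmetry, $\mathrm{rad}(K_i)\le\sqrt{\pi/2}\,w(K_i)$.

The set $K^{(k)}$ is contained in the sum, over $\mathbf i=(i_1,\dots,i_k)$, of the sets $T_{\mathbf i}=\mathrm{conv}\{\bigotimes_lu_l:u_l\in K_{i_l}\}$. Each has dimension at most $\prod_l2^{i_l+2}$. By (10), its width is at most $C^k\prod_lw(K_{i_l})$. Lemma S3 yields

$$a_{s'}(T_{\mathbf i})\le\prod_{l=1}^kC(i_l+1)2^{-i_l(1/s-1/s')}.$$

Apply (8) with exponent $s'$. The sum factors into $k$ identical convergent series, so $a_{s'}(K^{(k)})\le C^k$.

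*Case $s\ge2$.* This case is a convex hull bound of the kind in Carl et al. (1999). Let $T$ be the set of elementary tensors. Products of nets of $K$, together with (7), give $A:=a_{s'}(T)\le C^k$.

Let $T_\epsilon$ be a maximal $\epsilon$-separated subset of $T$. Then $H(T_\epsilon,u)\le C\{A/\max(u,\epsilon)\}^{s'}$. Since $s'>2$, Dudley's inequality gives $w(T_\epsilon)\le C\epsilon(A/\epsilon)^{s'/2}$. Taking a convex hull does not change the width, so Sudakov's inequality gives

$$H(K^{(k)},2\epsilon)\le H(\mathrm{conv}\,T_\epsilon,\epsilon)\le C(A/\epsilon)^{s'}.\qquad∎$$

Let $\mathcal M(K)=\{T\in\mathbb F:|T_0|\le1,\ T_k\in K^{(k)}\text{ for }k\ge1\}$. Theorem 3.2, (8) and the inequality $x^k/\sqrt{k!}\le2^{-k}e^{2x^2}$ imply

$$a_{s'}\{\mathcal M(K)\}\le C\exp\{C\,a_s(K)^2\},\qquad C=C(s,s',\kappa). \tag{11}$$

### S3. Proof of Theorem 3.1

*Part (a).* This part does not use convexity. Fix $m_0\in K$. For $\mu\in K$, let $(m,y)$ equal $(\mu,1)$ or $(m_0,-1)$, each with probability $1/2$. With $\ell_\mu=dP_\mu/dP_{m_0}$, the Bayes predictor is $r_\mu=(\ell_\mu-1)/(\ell_\mu+1)$.

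For a unit vector $u\in\mathcal H$, let $S_u=\langle u,\mathbf x\rangle$ under Condition 2G and $S_u=\sum_ju_j(x_j)$ under Condition 2B. Its mean under $P_\mu$ is $\langle u,\mu\rangle$. Taking $u$ proportional to $\mu-\mu'$ gives

$$\|\mu-\mu'\|=\int(\ell_\mu-\ell_{\mu'})S_u\,dP_{m_0}=\tfrac12\int(r_\mu-r_{\mu'})(1+\ell_\mu)(1+\ell_{\mu'})S_u\,dP_{m_0}. \tag{12}$$

We claim that $\int\ell_\mu^{a}\ell_{\mu'}^{a'}S_u^2\,dP_{m_0}\le C$ for $a,a'\in\{0,2\}$. Under Condition 2G, the tilted measure $\ell_\mu^a\ell_{\mu'}^{a'}P_{m_0}$ is a bounded multiple of a Gaussian law with identity covariance and bounded mean, so the claim holds.

Under Condition 2B, the tilted measure is a product. Its factors have $Q_j$-densities $q_j$ bounded above and below. Put $d_j=\|m_{0j}\|+\|\mu_j\|+\|\mu'_j\|$, so that $\sum_jd_j^2\le9R^2$. Then $\|q_j-1\|\le Cd_j$. Moreover $\int q_j\,dQ_j=1+O(d_j^2)$, because the terms linear in the centered likelihood ratios integrate to zero. The total mass is therefore bounded. After normalization, $S_u$ has variance at most $C\sum_j\|u_j\|^2$ and absolute mean at most $C\sum_j\|u_j\|d_j$. This proves the claim.

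The Cauchy–Schwarz inequality in (12) now gives

$$\|\mu-\mu'\|\le C\|r_\mu-r_{\mu'}\|_{L^2(P_{m_0})}.$$

A labelled sample of size $n$ can be simulated from $n$ draws of $P_\mu$. Given a predictor $\hat r$, let $\hat\mu\in K$ minimize $\|\hat r-r_{\hat\mu}\|_{L^2(P_{m_0})}$, up to an arbitrarily small error. The law of $\mathbf x$ dominates $P_{m_0}/2$, so $E\|\hat\mu-\mu\|^2$ is at most a constant times the excess risk. Averaging $\hat\mu$ over the simulation does not increase its risk. This proves (a).

*Part (b).* Put $s=2/\theta-2$. In both models, $\mathrm{KL}(P_m\|P_{m'})\le\kappa\|m-m'\|^2$.

Suppose that $K$ contains $e^h$ points that are $\epsilon$-separated and lie in a ball of radius $2\epsilon$. If $h\ge\max(4\log2,64\kappa\epsilon^2)$, apply Fano's inequality with sample size $n_0=\lfloor h/(64\kappa\epsilon^2)\rfloor$. It gives $\epsilon^2/8\le\mathcal D_{n_0}(K)\le Bn_0^{-\theta}$, so $h\le C\epsilon^{-s}$. Since $h=0$ for $\epsilon>2R$, this bound holds in all cases. Summing over dyadic scales gives $a_s(K)\le C$.

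By convexity,

$$\tilde K:=\mathrm{conv}(K\cup-K)=\{\lambda m-(1-\lambda)m':m,m'\in K,\ 0\le\lambda\le1\}.$$

Covering $m$, $m'$ and $\lambda$ separately shows that $a_s(\tilde K)\le C$. Both $M^1$ and $M^y$ lie in $\mathcal M(\tilde K)$. Put $s'=2/\theta'-2$. By (6), Lemma S2 and (11), both risks are at most $C(\epsilon^2+\epsilon^{-s'}/n)$. Take $\epsilon=n^{-1/(2+s')}$.

A two-point argument on a segment of $K$ gives $\mathcal D_n(K)\ge c/n$. The right side of (4) is thus at most one, and (4) follows from (a) and (b).

*Part (c).* Let $n\ge2$ and $t=\sqrt{3\log n}$. First suppose that $m\in tK$ almost surely. Choose $s<s_1<s_2$ with $\theta_2:=2/(2+s_2)>\theta'$.

Partition $K$ into $N_0\le\exp(C\eta^{-s})$ cells of diameter at most $\eta$. Each is contained in a translate of $K_0=(K-K)\cap\{\|m\|\le\eta\}$. The entropy of $K_0$ is at most $C\epsilon^{-s}$ and vanishes for $\epsilon\ge\eta$. Hence

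$$a_0:=a_{s_1}(K_0)\le C\eta^{1-s/s_1}.$$

Translating $\mathbf x$ preserves Kullback–Leibler divergence. By Lemma S2, (7) and (11), the laws with signals in one dilated cell have a net of logarithmic size $Ce^{Ct^2a_0^2}\epsilon^{-s_2}$ and divergence radius $Ce^{Ct^2a_0^2}\epsilon^2$. These constants do not depend on $\eta$.

Let $\pi_i$ be the cell probabilities, and take $\pi_i'$ proportional to $\lceil nN_0\pi_i\rceil$. There are at most $(nN_0+1)^{N_0}$ such vectors, and $\mathrm{KL}(\pi\|\pi')\le1/n$. The divergence between two mixtures is at most $\mathrm{KL}(\pi\|\pi')$ plus the largest divergence between corresponding components. With $\epsilon=n^{-1/(2+s_2)}$, (6) bounds the risk by $C_\eta\,n^{3Ca_0^2-\theta_2}$. For a small fixed $\eta$, this is at most $Cn^{-\theta'}$.

In general, the event $m\notin tK$ has probability at most $2n^{-3}$. Conditioning on its complement changes the law of the $n+1$ observations by $O(n^{-2})$ in total variation. It changes $r(\mathbf x)$ by at most $2P(m\notin tK\mid\mathbf x)$, which has mean square $O(n^{-3})$. All predictors are bounded, so (c) follows. ∎

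### S4. Proof of Theorem 3.3

*Noise in one block.* Fix $v$ and a kept block. Its unfolding has $I$ rows and $J\ge I$ columns, with $IJ=N\le n$. If mode $l_*$ has the largest level, the alternating assignment ensures that

$$I\ge\prod_{l\ne l_*}2^{i_l/2}. \tag{13}$$

Let $Z$ be this block of $v\,\mathrm{He}_k(\mathbf x)-M_k^v$. For a unit tensor $U$, hypercontractivity gives $\|\langle U,\mathrm{He}_k\rangle\|_{L^8(Q)}^2\le7^kk!$. Also $\|g_1\|_{L^2(Q)}\le e^{R^2/2}$. The Cauchy–Schwarz inequality and centering yield

$$E\langle U,Z\rangle^4\le\sigma_k^4. \tag{14}$$

Consequently $\|EZZ^T\|_{\rm op}\le J\sigma_k^2$, $\|EZ^TZ\|_{\rm op}\le I\sigma_k^2$ and $E\|Z\|^4\le N^2\sigma_k^4$.

Let $\bar Z$ be the mean of $n$ copies of $Z$, and put $V=\sigma_k^2N/n$. Then $E\|\bar Z\|^2\le V$. Expand $\mathrm{tr}\{(\bar Z\bar Z^T)^2\}$ and bound the crossing pairing by $\mathrm{tr}\{(Z_1Z_2^T)^2\}\le\|Z_1Z_2^T\|^2$. This gives

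$$E\|\bar Z\|_{\rm op}^4\le\sigma_k^4\Big(\frac{N^2}{n^3}+\frac{IJ^2+2JI^2}{n^2}\Big)\le\frac{4V^2}{I}.$$

*Risk in one block.* The true block $M$ is an average of matrices of rank at most one and norm at most $\rho=R^kN^{-\gamma}$. It therefore lies in the nuclear norm ball used in Stage (II). The projection inequality $\|\hat M-M\|^2\le\langle\bar Z,\hat M-M\rangle$ gives

$$E\|\hat M-M\|^2\le C\min\{\rho^2,\ V,\ \rho\sqrt V\,I^{-1/4}\}.$$

Put $u=V/\rho^2$ and $\Delta_k=V^\theta\rho^{2(1-\theta)}$. Since $\theta=2\gamma(1-\theta)$,

$$\Delta_k=(\sigma_k^2/n)^\theta R^{2k(1-\theta)},$$

which does not depend on the block. The three terms in the minimum are $\Delta_k$ times $u^{-\theta}$, $u^{1-\theta}$ and $u^{1/2-\theta}I^{-1/4}$.

Let $c_0=\min(\theta,1-\theta)$. The smaller of the first two factors is at most $e^{-c_0|\log u|}$. The third is at most $e^{|\log u|/2}I^{-1/4}$. Their geometric mean, with weight $c_0/2$ on the latter, gives

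$$E\|\hat M-M\|^2\le C\Delta_k\,I^{-c_0/8}\,e^{-c_0|\log u|/2}. \tag{15}$$

*Summation.* Insert (13) into (15). Fix $l_*$ and all levels except $i_{l_*}$. As $i_{l_*}$ varies, $\log u$ moves in steps of $(2\gamma+1)\log2$, so the last factor has a bounded sum. Each remaining level contributes a convergent geometric series. The kept blocks of order $k$ therefore have total risk at most $C^k\Delta_k$.

A block with $N>n$ has squared norm at most $R^{2k}n^{-\theta}N^{-(2\gamma-\theta)}$. Since $2\gamma>\theta$, these blocks contribute at most $C^kn^{-\theta}$. The orders above any $k_0$ contribute

$$\sum_{k>k_0}(3R^2)^k/k!\le e^{-k_0}\exp(3eR^2) \tag{16}$$

to the squared $\mathbb F$-norm. Hence

$$E\|\hat M^v-M^v\|_{\mathbb F}^2\le\frac Cn+n^{-\theta}\sum_{k\ge1}\frac{C^k}{(k!)^{1-\theta}}\le Cn^{-\theta}. \tag{17}$$

By (5), this proves the upper bound.

*Running time.* There are at most $\binom{k+\lfloor\log_2n\rfloor}{k}\le2^kn$ kept blocks of order $k\le\lceil\log n\rceil$. Each has at most $n$ entries and needs one singular value decomposition. Only the first $2n$ features are read, so the total cost is polynomial in $n$.

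*Lower bound.* Let $N=\lceil n^{1/(2\gamma+1)}\rceil$. The set $K_\gamma(R)$ contains the ball of radius $RN^{-\gamma}$ in the first $N$ coordinates. The denoising risk of this ball is at least $c\min(N/n,R^2N^{-2\gamma})\ge cn^{-\theta}$. Apply Theorem 3.1(a). ∎

### S5. Proof of Theorem 3.4

*Part (a).* Let $N=\lceil\delta^{-1/(2\gamma+1)}\rceil\le p$. For each ordered list of $N$ distinct features, run Procedure A on half of the sample.

Consider the list of the first $N$ features in the true order. Setting the other coordinates to zero changes $M_k^v$ by at most $kR^{2k}N^{-2\gamma}$ in squared norm. By (5) and (17), this list has excess risk at most $C(n^{-\theta}+N^{-2\gamma})\le C\delta^\theta$.

Select a list by least squares on the other half. For bounded outcomes and $L$ bounded candidates, hold-out selection has excess risk at most twice the smallest one plus $C(1+\log L)/n$ (Györfi et al., 2002, Theorem 7.1). Here $L\le p^N$, so the added term is at most $CN\delta\le C\delta^\theta$.

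For the lower bound, use the proof of Theorem 3.1(a) with $m_0=0$. Let $\mu$ range over the $N$-sparse vectors of norm at most $RN^{-\gamma}$. All the resulting laws belong to the class. Fano's inequality with the standard sparse packing (Wainwright, 2019, Chapter 15) bounds the denoising risk below by

$$c\min\{N\log(ep/N)/n,\ R^2N^{-2\gamma}\}.$$

Since $p\ge n$, we have $\log(ep/N)\ge c\log p$. The bound is therefore at least $c\delta^\theta$.

*Part (b).* The risk is always at most four, so we may assume that $\delta$ is small. The groups in Stage (II) can then be formed.

Put $s_j=Em_j^2$ and $\tau=C_1\sqrt\delta$. The variables $x_j^2$ are uniformly sub-exponential. By Bernstein's concentration inequality, $\max_j|\hat s_j-s_j|\le\tau$ with probability at least $1-1/p$. On this event, $s_j\ge\tau$ on $S$ and $s_j\le3\tau$ off $S$. Thus $|S|\le R^2/\tau\le n$, and

$$E\|m_{S^c}\|^2\le\min_{J\ge1}(3\tau J+R^2J^{-2\gamma})\le C\tau^\theta,$$

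where $S$ is held fixed in the expectation. The entries of $M_k^v$ with at least two indices outside $S$ therefore have total squared size at most

$$\binom k2\big(R^{k-2}E\|m_{S^c}\|^2\big)^2\le C^k\delta^\theta.$$

By the argument for (14), each entry of $v\,\mathrm{He}_k(\mathbf x)$ has variance at most $\sigma_k^2$. Chebyshev's and Hoeffding's inequalities show that its median of means errs by more than $t_k$ with probability at most $p^{-2k-1}$. Outside an event of probability $C/p$, no such error occurs. Thresholding an entry with true value $a$ then gives squared error at most $9\min(a^2,t_k^2)$.

Group the entries into dyadic blocks in the true order, with $N$ now denoting block size. Their total squared error is at most

$$9\sum_{\mathbf i}\min(R^{2k}N^{-2\gamma},Nt_k^2)\le C^kt_k^{2\theta'}\sum_{\mathbf i}N^{\theta'-2\gamma(1-\theta')}\le C^k(k!)^{\theta'}\delta^{\theta'},$$

because $\theta'<2\gamma(1-\theta')$. Sum with weights $3^k/k!$, then use (16) and (5). The exceptional events cost at most $C/p\le C\delta$.

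At most $kpn^{k-1}$ entries of order $k\le\lceil\log n\rceil$ are estimated, which gives the running time. ∎

### S6. Proof of Theorem 3.5

Take $y=0$, $J=\lceil C(\log n)^{1/\alpha}\rceil$ and $k_1=\lceil2\log n/\log\log n\rceil$. Let $m_{>J}$ denote the coordinates beyond $J$. For large $C$, the assumption gives $\|Em_{>J}m_{>J}^T\|_{\rm op}\le1/n$.

For random vectors $a$ and $a'$, the Cauchy–Schwarz inequality gives $\|E(a\otimes a')\|^2\le\|Eaa^T\|_{\rm op}E\|a'\|^2$. Deleting the coordinates beyond $J$ therefore changes $M_k^1$ by at most $kR^{2k-2}/n$ in squared norm. The orders above $k_1$ contribute at most $n^{-2+o(1)}$ to the squared $\mathbb F$-norm.

Hence $M^1$ lies within $Cn^{-1/2}$ of the sum in $\mathbb F$ of the sets

$$T_k=\mathrm{conv}\{\pm u^{\otimes k}:u\in\mathbb R^J,\ \|u\|\le R\},\qquad 0\le k\le k_1.$$

The set $T_k$ consists of symmetric tensors, so for large $n$ its dimension is at most $(2J)^k/k!$. By (10), its width in the Hilbert–Schmidt norm is at most $C^k\sqrt J$.

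Apply Lemma S3 with $s=2(1-\alpha)$. In the norm of $\mathbb F$,

$$a_s(T_k)^s\le C^{k+1}J\,(k!)^{-(1-\alpha)}\Big\{\frac{(2J)^k}{k!}\Big\}^\alpha\le CJ\,\frac{(C\log n)^k}{k!}\le n^{o(1)},$$

uniformly for $k\le k_1$. By (8), the sum of the $T_k$ also has $a_s\le n^{o(1)}$.

Use Lemma S2 and (6) with $\epsilon$ of order $n^{-1/(2+s)}$, which exceeds $n^{-1/2}$. We obtain a density $\hat g_1$ with Kullback–Leibler risk at most

$$n^{-2/(2+s)+o(1)}=n^{-1/(2-\alpha)+o(1)}.$$

Both $g_1$ and $\hat g_1$ are mixtures of densities $L_m$ with $\|m\|\le R$, so each of their moments under $Q$ is bounded. For $0<\eta<1$, Hölder's inequality gives

$$\int(\hat g_1-g_1)^2dQ\le\Big\{\int\frac{(\hat g_1-g_1)^2}{\hat g_1+g_1}dQ\Big\}^{1-\eta}\Big\{\int(\hat g_1+g_1)^{1+1/\eta}dQ\Big\}^{\eta}\le C_\eta\,\mathrm{KL}(g_1\|\hat g_1)^{1-\eta}.$$

Take expectations and use Jensen's inequality. Since $\eta$ is arbitrary, the theorem follows. ∎
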